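\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{The price of binary factors in matrix completion}
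\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many tiles a polynomial-time algorithm needs in order to compete with the best rank-$k$ binary factorisation of an incomplete binary matrix, with no assumption on the data or on the sampling pattern. To reach mean squared error $(1+\eps)\OPT+\delta$, for small $\eps$ and $\delta$, the answer is $\exp(\Theta(k^2\eps^{-2}\log(1/\delta)))$. A recursive row partitioning algorithm attains this bound. We prove that it is optimal in all three parameters unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if the output may have arbitrary nonnegative factors. For large $k$, every constant approximation factor requires $(1/\delta)^{\Omega(k^2)}$ tiles. Real factors of rank $O(k^2/\delta)$ reach the same accuracy, so asking for interpretable factors has an exponential price. We also give matching bounds for sparse factors, and for fitting noise-free data by disjoint tiles or by nonnegative factors. The lower bounds rest on a log-convexity inequality for sums of tiles in Gaussian space.
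\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Matrix completion}

In matrix completion we see the entries of a matrix $\bA$ on a set $\Omega\subseteq[m]\times[n]$, and look for a simple matrix that agrees with them. In a recommender system the entries record whether a user liked a product. The users decide which entries are seen, so guarantees are most useful when they hold for every $\Omega$. Throughout, $\bA$ is binary, and we write
\[
\err_p(\bX)=\frac1{|\Omega|}\sum_{(i,j)\in\Omega}|A_{ij}-X_{ij}|^p,\qquad \err=\err_2 .
\]
The usual choice is $\bX=\bU\bV^T$ with real factors that have few columns. Convex relaxations find good real factors for any sampling pattern when the entries are bounded \cite{SS05}, but such factors have mixed signs and are difficult to interpret.

\subsection{Binary matrix completion}

If $\bU$ and $\bV$ are binary and have $k$ columns, then $\bU\bV^T$ is a sum of $k$ \emph{tiles}. Each tile is a group of users together with a group of products. For $1\le h\le k$, let
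\begin{equation}\label{eq:problem}
\OPT_{k,h}=\min\ \err(\bU\bV^T),
\end{equation}
where the minimum is over $\bU\in\{0,1\}^{m\times k}$ with at most $h$ ones in each row, and $\bV\in\{0,1\}^{n\times k}$. The case $h=k$ is the rank-$k$ binary matrix completion problem of Beckerleg and Thompson \cite{BT20}. The case $h=1$ asks for a clustering of the rows.

Beckerleg and Thompson showed, building on \cite{SJY09}, that for $k=1$ a linear program gives a $2$-approximation for every sampling pattern. For larger $k$ they proposed the algorithm TBMC, which splits the rows recursively in the manner of \cite{KGR06} and creates tiles until the fit is good. Their rank-$k$ analysis covers fully observed block diagonal matrices whose blocks shrink geometrically.

This leaves a basic question. Is there a rank-$k$ guarantee for all data and all sampling patterns, and how many tiles must an efficient algorithm create to give one? Approximation schemes are known when all entries are observed \cite{BBB19,FGL20,VVWZ23}, and for clustering when each row has a bounded number of missing entries \cite{EFG21}. These use exactly $k$ tiles or centres, and they do not apply to general $\Omega$.

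\subsection{Our contribution and related work}

We answer this question up to absolute constants in the exponent. Below, $K$ is the number of columns in the output factors. The lower bounds treat all parameters other than $(\bA,\Omega)$ as fixed, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\begin{itemize}
\item A recursive partitioning algorithm reaches error $(1+\eps)\OPT_{k,h}+\delta$ for every sampling pattern, using $K$ disjoint tiles with
\begin{equation}\label{eq:headline}
\log K=O\big(hk\,\eps^{-2}\log(1/\delta)\big)
\end{equation}
(Theorem~\ref{thm:upper}).

\item Our main result is that \eqref{eq:headline} is optimal, for all $h$ and $k$, once $\eps$ is small and $\delta\le\eps^{33}$ (Theorem~\ref{thm:main}). The lower bound allows overlapping tiles, and even arbitrary nonnegative factors. For large $k$, replacing $1+\eps$ by any constant still leaves $K\ge(1/\delta)^{\Omega(hk)}$ for small $\delta$. In particular, the rank-one theorem of \cite{BT20} has no analogue at large rank, with any approximation factor and any bounded number of tiles.

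\item Suppose that $k$ tiles fit the data exactly, and that $k$ is large. It is NP-hard to beat random guessing by a constant margin with $2^{o(hk)}$ disjoint tiles. Error $\delta$ requires $(1/\delta)^{\Theta(hk)}$ disjoint tiles, whereas nonnegative rank $(1/\delta)^{\Theta(\sqrt{hk})}$ is necessary and sufficient (Theorem~\ref{thm:exact} and Proposition~\ref{prop:other}).
\end{itemize}

Table~\ref{tab:summary} collects these results for the problem of \cite{BT20}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Output & Error $(1+\eps)\OPT+\delta$ & Error $\delta$ when $\OPT=0$\\
\hline
Real factors & $O(k^2/\delta)$ & $O(k^2/\delta)$\\
Nonnegative factors & $(1/\delta)^{\Theta(k^2/\eps^2)}$ & $(1/\delta)^{\Theta(k)}$\\
Binary factors & $(1/\delta)^{\Theta(k^2/\eps^2)}$ & $(1/\delta)^{\Omega(k)}$ to $(1/\delta)^{O(k^2)}$\\
Disjoint tiles & $(1/\delta)^{\Theta(k^2/\eps^2)}$ & $(1/\delta)^{\Theta(k^2)}$\\
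\hline
\end{tabular}
\caption{The rank needed in polynomial time to compete with $\OPT=\OPT_{k,k}$. The last column is for large $k$.}
\label{tab:summary}
\end{table}

Earlier hardness results that allow a larger output rank come from graph colouring \cite{HMRW14,MMW21,CH25}, and require every observed entry to be fitted. For example, Chawin and Haviv \cite{CH25} obtain a gap between real rank $k$ and $2^{(1-o(1))k/2}$ when the error in each entry is $2^{-\Omega(k)}$. Our bounds concern the average error, which is the objective of \cite{BT20}. For this objective there is no exponential gap over the reals.

The closest work in technique is that of Canonne, Guruswami, Meka and Sudan \cite{CGMS17}. They prove an exponential gap between communication with perfectly and with imperfectly shared randomness, by moving protocols with no influential coordinates to Gaussian space. We use this idea inside a long code reduction of the kind developed in \cite{KKMO07,MOO10}. The device of comparing a rectangle under three Gaussian correlations comes from the Gap-Hamming lower bound of Chakrabarti and Regev \cite{CR12}. Lemma~\ref{lem:gauss} is a differential, multiplicative relative of their correlation inequality. It applies to sums of overlapping tiles, and this is what gives the sharp dependence on $\eps$ and $\delta$. The upper bounds combine known tools: the max-norm relaxation \cite{SS05}, and the use of random hyperplanes to estimate an inner product \cite{GW95,KNR99}.

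\subsection{Relation to graph-theoretic problems}

Given a graph, observe a one at each diagonal position and a zero at one position for each edge. The least number of mistakes made by one tile is then the vertex cover number, so improving the factor $2$ of \cite{BT20} would improve it for vertex cover. The least number of tiles in an exact fit is the chromatic number.

Colouring explains why an additive term $\delta$ is natural, but it says little about the price of that term. A random $K$-colouring violates a fraction $1/K$ of the edges, so $\lceil1/\delta\rceil$ tiles suffice on these instances, whatever $k$ is. The instances of Section~\ref{sec:lower} need $(1/\delta)^{\Omega(k^2)}$.

\section{The hyperplane tiling algorithm}\label{sec:algorithm}

\subsection{Partitioning}

A partition of the rows into $K$ groups defines $K$ disjoint tiles. For each group, take the columns in which more than half of its observed entries are ones. This \emph{majority tiling} has the least error among binary matrices whose rows are equal within each group. TBMC builds its partition by solving a rank-one problem at every split. We instead solve one relaxation of the rank-$k$ problem, and read all the splits from its solution.

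\subsection{Rank-$k$ relaxation with missing data}

Put $\gamma=\sqrt{hk}$, $\ell(1,x)=\max(1-x,0)$ and $\ell(0,x)=\max(x,0)$. Consider the semidefinite program
\begin{equation}\label{eq:sdp}
\min\ \frac1{|\Omega|}\sum_{(i,j)\in\Omega}\ell\big(A_{ij},\ip{\ba_i}{\bb_j}\big)
\quad\text{s.t.}\quad \|\ba_i\|^2\le\gamma,\quad \|\bb_j\|^2\le\gamma .
\end{equation}
If $\bU,\bV$ are feasible for \eqref{eq:problem}, then the rows of $(k/h)^{1/4}\bU$ and $(h/k)^{1/4}\bV$ are feasible for \eqref{eq:sdp}. Also $\ell(A_{ij},x)\le(A_{ij}-x)^2$ for integers $x$. The value of \eqref{eq:sdp} is therefore at most $\OPT_{k,h}$. By adding one coordinate for the rows and another for the columns, we can make every squared norm equal to $\gamma$ without changing any $\ip{\ba_i}{\bb_j}$.

\subsection{Statement of algorithm}

Algorithm~\ref{alg} takes parameters $\eps,\delta\in(0,1]$. Logarithms are natural unless a base is shown.

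\begin{algorithm}[ht]
\caption{Hyperplane tiling}\label{alg}
\begin{algorithmic}[1]
\State Solve \eqref{eq:sdp} to additive accuracy $\delta/8$, with all squared norms equal to $\gamma$.
\State Set $t=\lceil 80\,hk\,\eps^{-2}\log(4/\delta)\rceil$.
\For{$\lceil12/\delta\rceil$ independent trials}
\State Put all the rows in one group.
\For{$r=1,\dots,t$}
\State Draw a standard Gaussian vector $\bw_r$.
\State Split every group by the sign of $\ip{\bw_r}{\ba_i}$, and drop empty groups.
\EndFor
\State Form the majority tiling.
\EndFor
\State \Return the tiling of least error.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm complexity}

There are never more than $m$ groups, so the running time is polynomial in $m$, $n$, $k$, $1/\eps$ and $1/\delta$. As is usual for hyperplane rounding, we describe the algorithm in real arithmetic. The output has at most $\min(m,2^t)$ tiles.

\section{Approximation bounds for the rank-$k$ problem}

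\begin{theorem}\label{thm:upper}
For every $\bA$ and $\Omega$, with probability at least $2/3$, the output $\bX$ of Algorithm~\ref{alg} satisfies
\[
\err(\bX)\le(1+\eps)\OPT_{k,h}+\delta .
\]
\end{theorem}

\begin{proof}
Consider one trial. If $x=\ip{\ba_i}{\bb_j}$, then a random hyperplane puts $\ba_i$ and $\bb_j$ on the same side with probability
\[
p(x)=\frac12+\frac1\pi\arcsin\frac x\gamma,\qquad\text{and}\qquad p'(x)\ge\frac1{\pi\gamma}.
\]
Put $\beta=\eps/4$ and draw $\theta$ uniformly from $[\beta,1-\beta]$. Predict a one at $(i,j)$ if at least $t\,p(\theta)$ of the hyperplanes put $\ba_i$ and $\bb_j$ on the same side. Rows in the same group receive the same predictions, so the majority tiling is at least as accurate as this rule.

Suppose $A_{ij}=1$. The event $x<\theta+\beta$ has probability at most $\ell(1,x)/(1-2\beta)$. Outside this event, Hoeffding's inequality bounds the probability of a mistake by
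\[
\exp\big(-2t\beta^2/(\pi\gamma)^2\big)\le\delta/4 .
\]
If $A_{ij}=0$, the same argument applies to the event $x>\theta-\beta$, which has probability at most $\ell(0,x)/(1-2\beta)$. Since $1/(1-2\beta)\le1+\eps$, the expected error of the trial is at most
\[
(1+\eps)(\OPT_{k,h}+\delta/8)+\delta/4\le B+\delta/2,\qquad B=(1+\eps)\OPT_{k,h}\le2 .
\]
By Markov's inequality, the error exceeds $B+\delta$ with probability at most $1-\delta/6$. All the trials fail with probability at most $e^{-2}$.
\end{proof}

With $h=1$, the algorithm in fact competes with every family of $k$ disjoint tiles. Their sum is a binary matrix of rank at most $k$, and by John's theorem such a matrix has factors whose rows have squared norm at most $\sqrt k$; see \cite[Lemma~2.2]{CH25}.

For comparison, we record what the relaxation gives for other kinds of factors. The first part is a standard random projection. The second uses the positive random features of \cite{CLD21}.

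\begin{proposition}\label{prop:other}
For fixed $k,h,\delta$, a randomised polynomial-time algorithm finds
\begin{enumerate}
\item[(i)] real factors with $O(hk/\delta)$ columns and expected error at most $\OPT_{k,h}+\delta$;
\item[(ii)] if $\OPT_{k,h}=0$, nonnegative factors with $(2/\delta)^{O(\sqrt{hk})}$ columns and expected error at most $\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Solve \eqref{eq:sdp} with the squared loss in place of $\ell$. The value is again at most $\OPT_{k,h}$. In both parts we leave a margin of $\delta/2$ for the accuracy of the solver. Let $\bw$ be a standard Gaussian vector.

For (i), the product $\ip{\bw}{\ba_i}\ip{\bw}{\bb_j}$ has mean $\ip{\ba_i}{\bb_j}$ and variance at most $2\gamma^2$. Average $\lceil4\gamma^2/\delta\rceil$ independent copies of this rank-one matrix.

For (ii), we have $\ip{\ba_i}{\bb_j}=A_{ij}$ on $\Omega$. Put $\tau=\log(2/\delta)$ and
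\[
\phi(\ba)=\exp\big(\sqrt\tau\ip{\bw}{\ba}-\tau(\|\ba\|^2+1)/2\big).
\]
On $\Omega$, the product $\phi(\ba_i)\phi(\bb_j)$ has mean $e^{\tau(A_{ij}-1)}$ and second moment at most $e^{2\tau\gamma+2\tau}\le e^{4\tau\gamma}$. The average of $\lceil4e^{4\tau\gamma}/\delta\rceil$ independent copies has expected error at most $\delta^2/4+\delta/4$.
\end{proof}

\section{Lower bounds on the number of tiles}\label{sec:lower}

We construct matrices whose observed positions are drawn from a family of distributions indexed by $s\in[0,1]$. In a YES instance, there are $k$ tiles that cover a position of type $s$ with probability close to $s$. In a NO instance, the average of any nonnegative factorisation over positions of type $s$ behaves as it would in Gaussian space, where we show that it is almost log-convex in $s$. A log-convex function that is tiny at $0$ and moderate at $b$ must be small at points well inside $(0,b)$. It therefore cannot imitate the function $s\mapsto s$.

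We first prove the Gaussian inequality, then give the reduction, and finally choose the distributions. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Tiles in Gaussian space}

Let $0<\rho\le1/4$. Let $T_0,T_1$ be matrices with $\|T_1\|\le1/4$ and $\|T_1-T_0\|\le\rho$, and put $T_s=(1-s)T_0+sT_1$. Then $\|T_s\|\le1/2$ on the interval
\[
I=\{s:|s-1|\le1/(4\rho)\}\supseteq[0,2].
\]
For $s\in I$, let $\E_s$ denote expectation over jointly Gaussian vectors $G,H$, each of them standard, with $\E_s[GH^T]=T_s$. A \emph{$\rho$-profile of size $K$} is a function on $I$ of the form
\[
F(s)=\sum_{l=1}^K\E_s[f_l(G)g_l(H)],
\]
where $f_l$ and $g_l$ are measurable with values in $[0,1]$. The dimensions of $G$ and $H$ are arbitrary. Their joint density is positive and smooth, so $F$ is either identically zero, or positive and smooth.

\begin{lemma}\label{lem:gauss}
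Let $F$ be a nonzero $\rho$-profile of size $K$, and put $\psi=\log(K/F)\ge0$. Then
\begin{equation}\label{eq:diff}
|\psi'|\le2\rho\,\psi,\qquad \psi''\le32\rho^2\psi .
\end{equation}
Suppose that $s_-<s<s_+$ lie in $I$, that $|s_\pm-s|\le1/(4\rho)$, and that $s=\theta s_-+(1-\theta)s_+$. Then
\begin{equation}\label{eq:three}
\log F(s)\le\theta\log F(s_-)+(1-\theta)\log F(s_+)+32\rho^2(s-s_-)(s_+-s)\,\psi(s).
\end{equation}
\end{lemma}

\begin{proof}
We begin with one tile at zero correlation. Let $f,g$ take values in $[0,1]$, and let $p(t)=\E[f(G)g(H)]$ when the cross-covariance is $tB$. Write $p,p',p''$ for the values at $t=0$, and suppose that $p=\E f\,\E g>0$. We claim that
\begin{equation}\label{eq:onetile}
|p'|\le\|B\|\,p\log\frac1p,\qquad p''\ge\frac{(p')^2}p-8\|B\|^2p\log\frac1p .
\end{equation}

Let $m_f$ and $\mathrm{Id}+C_f$ be the mean and covariance of the probability measure with density $f/\E f$ relative to the standard Gaussian. Define $m_g,C_g$ in the same way. The $t$-derivative of the joint density is obtained by applying $\sum_{a,b}B_{ab}\partial_{x_a}\partial_{y_b}$ to it. Applying this operator once and twice at $t=0$ gives
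\[
p'=p\;m_f^TBm_g,\qquad
p''=p\,\tr\big[(C_f+m_fm_f^T)B(C_g+m_gm_g^T)B^T\big].
\]
Since $f\le1$, the measure with density $f/\E f$ has relative entropy at most $\log(1/\E f)$. For a given mean and covariance, relative entropy is minimised by a Gaussian. Hence, if $\lambda_a>-1$ are the eigenvalues of $C_f$,
\begin{equation}\label{eq:entropy}
\|m_f\|^2+\sum_a\big(\lambda_a-\log(1+\lambda_a)\big)\le2\log\frac1{\E f}.
\end{equation}
Thus $\|m_f\|\|m_g\|\le(\|m_f\|^2+\|m_g\|^2)/2\le\log(1/p)$, which is the first part of \eqref{eq:onetile}.

Split $C_f=S_f+L_f$ spectrally, where $S_f$ has the eigenvalues in $(-1,1]$ and $L_f$ has those greater than $1$. As $\lambda-\log(1+\lambda)\ge\min(\lambda^2,|\lambda|)/4$, inequality \eqref{eq:entropy} gives
\begin{equation}\label{eq:budget}
\|m_f\|^2+\|S_f\|_F^2+\tr L_f\le8\log\frac1{\E f}.
\end{equation}
The same holds for $g$. Now expand the trace:
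\[
\frac{p''}p=\Big(\frac{p'}p\Big)^2+m_f^TBC_gB^Tm_f+m_g^TB^TC_fBm_g+\tr(C_fBC_gB^T).
\]
Because $C_f,C_g\succeq-\mathrm{Id}$, the two middle terms sum to at least $-\|B\|^2(\|m_f\|^2+\|m_g\|^2)$. Because $L_f,L_g\succeq0$ and $\|S_f\|,\|S_g\|\le1$, the last term is at least
\[
-\|B\|^2\big(\|S_f\|_F\|S_g\|_F+\tr L_f+\tr L_g\big).
\]
Together with \eqref{eq:budget}, this proves \eqref{eq:onetile}.

We next move to a point $s\in I$. For small $t$, the pair with cross-covariance $T_{s+t}$ can be written as $Z+2^{-1/2}(G',H')$. Here $Z$ is a centred Gaussian vector with covariance
\[
\begin{pmatrix}\frac12\mathrm{Id}&T_s\\T_s^T&\frac12\mathrm{Id}\end{pmatrix}\succeq0,
\]
and $G',H'$ are standard Gaussian vectors, independent of $Z$, with cross-covariance $tB$ for $B=2(T_1-T_0)$. Conditionally on $Z$, the $l$th term of $F(s+t)$ is a function $p_{l,Z}(t)$ of the kind just considered. If it vanishes at $t=0$, it vanishes for all small $t$ and can be ignored. The derivatives of the density have integrable bounds that do not depend on $Z$, so we may differentiate under the expectation over $Z$. By the inequalities of Jensen and Cauchy--Schwarz,
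\[
\sum_l\E_Z\Big[p_{l,Z}\log\frac1{p_{l,Z}}\Big]\le F\psi,
\qquad
\sum_l\E_Z\frac{(p_{l,Z}')^2}{p_{l,Z}}\ge\frac{(F')^2}F .
\]
Since $\|B\|\le2\rho$, summing \eqref{eq:onetile} gives $|F'|\le2\rho F\psi$ and $F''\ge(F')^2/F-32\rho^2F\psi$. This is \eqref{eq:diff}.

Finally, the first bound in \eqref{eq:diff} gives $\psi\le e^{1/2}\psi(s)\le2\psi(s)$ on $[s_-,s_+]$. Hence $(\log F)''\ge-64\rho^2\psi(s)$ there, and \eqref{eq:three} follows by comparison with the chord.
\end{proof}

\subsection{A pair of sampling distributions}

Let $\cX,\cY$ be finite sets with their uniform measures. Fix orthonormal bases $(\chi_a)$ and $(\chi'_b)$ for the functions of mean zero on them. A coupling $\mu$ of the two uniform measures has \emph{correlation matrix} $(\E_\mu[\chi_a\chi'_b])_{a,b}$. We need two couplings that a few tiles distinguish perfectly, although their correlation matrices are close.

Let $q\ge512$ be even and let $d\ge1$. A \emph{row type} is a vector $z\in[q]^d$. A \emph{column type} is a tuple $y=(y_1,\dots,y_d)$ of subsets of $[q]$, each of size $q/2$. Put
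\[
z\cdot y=|\{a\in[d]:z_a\in y_a\}|.
\]
This is the inner product of two binary vectors of length $qd$, the first of which has $d$ ones. Let $\cY$ be the set of column types, and let $\cX$ be the set of quadruples of row types.

\begin{lemma}\label{lem:gadget}
There are couplings $\mu_0,\mu_1$ of the uniform measures on $\cX$ and $\cY$, with rational probabilities, such that under $\mu_c$ each of the four row types $z$ satisfies $z\cdot y=c$. Their correlation matrices satisfy
\[
\|T_0\|,\|T_1\|\le\frac18,\qquad \|T_1-T_0\|\le\rho:=\frac1d\sqrt{\frac{32}q}\le\frac14 .
\]
\end{lemma}

\begin{proof}
First let $d=1$. Draw four independent uniform elements of $[q]$, and then a uniform set $W$ of size $q/2$ that contains them. Let $\nu_1$ pair the four elements with $W$, and let $\nu_0$ pair them with the complement of $W$. By symmetry, $W$ is uniform.

We show that both correlation matrices have norm at most $\sigma=\sqrt{8/q}$. The squared norm is the largest eigenvalue, on functions of mean zero, of the Markov chain that goes from $W$ to the four elements and then to a new set. A step of this chain chooses a number $j\le4$ independently of $W$, keeps a uniform $j$-subset of $W$, and completes it uniformly.

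Call two sets adjacent if they differ by a transposition of $[q]$. Start the chain from two adjacent sets, and couple the kept subsets by the transposition. With probability at least $1-8/q$ the kept subsets coincide, and we use the same completion. Otherwise we couple the completions by the transposition, so they are equal or adjacent. Thus the chain multiplies Lipschitz constants by at most $8/q$. Applying this to a nonconstant eigenfunction bounds its eigenvalue by $8/q$.

For general $d$, let $\mu_0=\nu_0^{\otimes d}$. Let $\mu_1$ use $\nu_1$ in one uniformly chosen coordinate and $\nu_0$ in the others. The marginals and the values of $z\cdot y$ are as required. Decompose the functions on $\cX$ and on $\cY$ orthogonally according to the set $J\subseteq[d]$ of coordinates in which they have mean zero, being constant in the rest. Both correlation matrices are block diagonal for this decomposition, and the block of a nonempty $J$ has norm at most $\sigma^{|J|}\le1/8$. Changing $\nu_0$ to $\nu_1$ in a coordinate outside $J$ does not change this block. The corresponding block of $T_1-T_0$ therefore has norm at most $2|J|\sigma^{|J|}/d\le2\sigma/d$.
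\end{proof}

For $s\in[0,1]$ we put $\mu_s=(1-s)\mu_0+s\mu_1$. Its correlation matrix is $T_s$.

\subsection{Passing to Gaussian space}

A function $f:\cX^R\to[0,1]^K$ is a multilinear polynomial in the variables $\chi_a(x_r)$. Let $f_S$ collect the monomials that involve exactly the coordinates in $S\subseteq[R]$. With $\|f\|_2^2=\E\|f\|^2$, define
\[
\Inf_r^{\le D}f=\sum_{S\ni r,\ |S|\le D}\|f_S\|_2^2,
\qquad\text{so that}\qquad \sum_r\Inf_r^{\le D}f\le DK .
\]
We use the invariance principle of \cite{MOO10}, in the following form due to Isaksson and Mossel \cite[Section~3]{IM12}.

\begin{theorem}[\cite{IM12}]\label{thm:IM}
Fix $\cX$, $D$ and $K$. Let $Q:\cX^R\to\mathbb R^K$ have degree at most $D$, with each component of variance at most $1$ and all influences at most $\tau$. Let $\Psi:\mathbb R^K\to\mathbb R$ be $1$-Lipschitz. Replacing the variables $\chi_a(x_r)$ by independent standard Gaussians changes $\E\Psi(Q)$ by an amount that tends to zero with $\tau$, uniformly in $R$, $Q$ and $\Psi$.
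\end{theorem}

The next lemma is close to the invariance principle for communication in \cite{CGMS17}. It only assumes that the two functions have no influential coordinate in common.

\begin{lemma}\label{lem:inv}
Given $\cX,\cY,K$ and $\eta>0$, there are $D$ and $\tau>0$ with the following property. Let $\cU,\cV\subseteq[0,1]^K$ be compact and convex. Suppose that $f:\cX^R\to\cU$ and $g:\cY^R\to\cV$ satisfy
\begin{equation}\label{eq:nocommon}
\min\big(\Inf_r^{\le D}f,\ \Inf_r^{\le D}g\big)\le\tau\qquad\text{for all }r .
\end{equation}
Then there are measurable functions $\tilde f,\tilde g$, with values in $\cU,\cV$, such that for every coupling $\mu$ whose correlation matrix satisfies $\|T\|\le1/2$,
\[
\big|\E_{\mu^{\otimes R}}\ip fg-\E\ip{\tilde f(G)}{\tilde g(H)}\big|\le\eta .
\]
Here $G,H$ are standard Gaussian vectors with cross-covariance $\mathrm{Id}_R\otimes T$.
\end{lemma}

\begin{proof}
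We choose constants $\kappa,D,\tau_1,\tau$ in this order. We have
\[
\E\ip fg=\sum_S\E\ip{f_S}{g_S},\qquad |\E\ip{f_S}{g_S}|\le2^{-|S|}\|f_S\|_2\|g_S\|_2 .
\]
Let $J$ be the set of coordinates where one of the two influences in \eqref{eq:nocommon} exceeds $\tau_1$. Then $|J|\le2DK/\tau_1$. Put
\[
\bar f=\sum_{S\cap J=\emptyset}(1-\kappa)^{|S|}f_S .
\]
This is the average of $f$ when the coordinates in $J$ are resampled and each other coordinate is resampled with probability $\kappa$. Hence $\bar f$ takes values in $\cU$. Let $Q_f$ be its part of degree at most $D$, and define $Q_g$ likewise. Treating separately the sets with $|S|>D$, the smaller sets that meet $J$, and the remaining sets, we get
\begin{equation}\label{eq:inv1}
|\E\ip fg-\E\ip{Q_f}{Q_g}|\le2^{-D}K+|J|\sqrt{K\tau}+\kappa K .
\end{equation}
The last term uses $(1-(1-\kappa)^{2j})2^{-j}\le\kappa$.

By multilinearity, neither $\E\ip{Q_f}{Q_g}$ nor $\E\|Q_f\|^2$ changes when we substitute $G$ and $H$. On the discrete space, $\E\dist(Q_f,\cU)^2\le(1-\kappa)^{2D}K$. Moreover,
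\[
\dist(v,\cU)^2=\|v\|^2-\max_{u\in\cU}\big(2\ip vu-\|u\|^2\big),
\]
and the maximum is a $2\sqrt K$-Lipschitz function of $v$. All influences of $Q_f$ are at most $\tau_1$, so Theorem~\ref{thm:IM} gives
\begin{equation}\label{eq:inv2}
\E\dist(Q_f(G),\cU)^2\le(1-\kappa)^{2D}K+o(1)\qquad(\tau_1\to0).
\end{equation}
The same holds for $g$. Let $\tilde f$ be the point of $\cU$ nearest to $Q_f$, and define $\tilde g$ likewise. By Cauchy--Schwarz,
\[
|\E\ip{Q_f}{Q_g}-\E\ip{\tilde f}{\tilde g}|\le\sqrt K\big(\|Q_f-\tilde f\|_2+\|Q_g-\tilde g\|_2\big).
\]
Take $\kappa$ small, then $D$ large, then $\tau_1$ small, and then $\tau$ small. By \eqref{eq:inv1} and \eqref{eq:inv2}, the total error is at most $\eta$.
\end{proof}

\subsection{The reduction}

A \emph{game} is a bipartite multigraph with two alphabets $\Sigma,\Gamma$ and a map $\pi_e:\Sigma\to\Gamma$ for each edge. We require every fibre of $\pi_e$ to have at most four elements. A labelling $\Lambda$ gives the left vertices labels in $\Sigma$ and the right vertices labels in $\Gamma$. It satisfies $e=(u,v)$ if $\pi_e(\Lambda(u))=\Lambda(v)$. The \emph{value} of the game is the largest fraction of edges that a labelling satisfies.

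\begin{theorem}\label{thm:games}
For every $\zeta>0$ there are alphabets for which it is NP-hard to distinguish games of value at most $\zeta$ from
\begin{enumerate}
\item[(a)] games of value at least $1-\zeta$ \cite{DKKMS18,KMS23};
\item[(b)] games of value $1$ \cite{FMW26,OAI26}.
\end{enumerate}
\end{theorem}

Part (a) follows from the 2-to-1 games theorem, and is all that our main result uses. Part (b) is proved in recent preprints, for 4-to-1 games in \cite{FMW26} and for 2-to-1 games in \cite{OAI26}. We use it only for noise-free data.

A \emph{design} is a finite list of triples $(w_\iota,c_\iota,s_\iota)$. The weights $w_\iota$ are positive rationals with sum $1$, the $c_\iota\in\{0,1\}$ are the values to be observed, and the $s_\iota\in[0,1]$ are rational.

\begin{proposition}\label{prop:reduction}
Fix $q,d,\rho$ as in Lemma~\ref{lem:gadget}, a design, an integer $K$ and $\eta>0$. It is NP-hard to distinguish the following two kinds of instance $(\bA,\Omega)$.
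\begin{description}
\item[YES.] There are binary factors with $qd$ columns, with $d$ ones in each row of $\bU$, whose error is at most $\sum_\iota w_\iota|c_\iota-s_\iota|+\eta$. If $d=1$, there is also a single tile with error at most $\sum_\iota w_\iota|c_\iota-s_\iota/q|+\eta$.
\item[NO.] For all factors $\bU,\bV$ with $K$ columns and entries in $[0,1]$, and each $p\in\{1,2\}$, there is a $\rho$-profile $F$ of size $K$ with
\[
\sum_\iota w_\iota|c_\iota-F(s_\iota)|^p\le\err_p(\bU\bV^T)+\eta .
\]
If all entries of $\bU\bV^T$ are at most $1$, then also $F\le1$ on $I$.
\end{description}
Using Theorem~\ref{thm:games}(b), the term $\eta$ can be omitted in the YES case.
\end{proposition}

\begin{proof}
Put $\eta'=\eta/(8K)$, and take $D,\tau$ from Lemma~\ref{lem:inv} with accuracy $\eta'$. Start from a game in Theorem~\ref{thm:games}, with $\zeta$ small in terms of $D,\tau,K,d$ and $\eta$.

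\emph{Construction.} A \emph{row class} is a pair $(u,x)$, where $u$ is a left vertex and $x$ assigns a row type to each label in $\Sigma$. A \emph{column class} is a pair $(v,y)$, where $v$ is a right vertex and $y\in\cY^\Gamma$.

A \emph{test} is generated as follows. Choose a uniform edge $e=(u,v)$, and choose $\iota$ with probability $w_\iota$. Independently for each $r\in\Gamma$, draw $(\xi_r,y_r)$ from $\mu_{s_\iota}$. Assign the first $|\pi_e^{-1}(r)|$ row types of the quadruple $\xi_r$ to the labels in $\pi_e^{-1}(r)$, in a fixed order. This defines $x=x_e(\xi)$. The test joins $(u,x)$ to $(v,y)$ and carries the value $c_\iota$. By clearing denominators, we represent this distribution by a list of $N$ equally likely tests, where $N$ is a constant multiple of the number of edges.

To obtain an unweighted matrix, choose a prime $P\ge N$ of size $O(N)$ with $K/\sqrt P\le\eta'$. Each class consists of $P^2$ rows or columns, indexed by $\mathbb F_P^2$. Between the two classes of test number $t$, we observe the value of that test at the $P^3$ positions
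\[
\{(\omega,\omega'):\ \omega_1\omega_1'+\omega_2+\omega_2'=t\}.
\]
Different tests occupy disjoint positions, and no other entries are observed. The construction takes polynomial time.

The indicator matrix $M$ of these positions has all row and column sums equal to $P$. If $J_P$ is the all-ones matrix of order $P$, then $MM^T=P\,\mathrm{Id}+J_{P^2}-\mathrm{Id}_P\otimes J_P$. The second singular value of $M$ is therefore at most $\sqrt P$. For vectors $\mathbf u,\mathbf v$ with entries in $[0,1]$ and means $\bar u,\bar v$, it follows that
\begin{equation}\label{eq:mixing}
|P^{-3}\mathbf u^TM\mathbf v-\bar u\bar v|\le P^{-1/2}.
\end{equation}

\emph{The YES case.} Take a labelling $\Lambda$ of value at least $1-\zeta$. Give each row in class $(u,x)$ the binary vector of the row type $x_{\Lambda(u)}$. Give each column in class $(v,y)$ the binary vector of $y_{\Lambda(v)}$. On a satisfied edge, and for given $\iota$, their inner product is $1$ with probability $s_\iota$ and $0$ otherwise. The mean squared error is then $|c_\iota-s_\iota|$. If $d=1$ and we keep only the first tile, the probability becomes $s_\iota/q$. Unsatisfied edges contribute at most $\zeta d^2\le\eta$, and there are none if the game has value $1$.

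\emph{The NO case.} Let $\cU,\cV$ be the convex hulls of the rows of $\bU,\bV$. Let $f_u(x)\in\cU$ be the average row of $\bU$ over the class $(u,x)$, and define $g_v(y)\in\cV$ likewise. For an edge $e=(u,v)$, put $f_e(\xi)=f_u(x_e(\xi))$. Call $e$ \emph{good} if $f_e$ and $g_v$ satisfy \eqref{eq:nocommon}.

The four row types in a quadruple are independent and uniform. The component of $f_u$ indexed by $S\subseteq\Sigma$ therefore belongs to the component of $f_e$ indexed by $\pi_e(S)$, and so
\[
\Inf_r^{\le D}f_e\le\sum_{j\in\pi_e^{-1}(r)}\Inf_j^{\le4D}f_u .
\]
Give $u$ a random label $j$ with $\Inf_j^{\le4D}f_u>\tau/4$, and give $v$ a random label $r$ with $\Inf_r^{\le D}g_v>\tau$. Use any label if there is no such choice. There are at most $16DK/\tau$ and $DK/\tau$ choices respectively. An edge that is not good is satisfied with probability at least $\tau^2/(16D^2K^2)$. Such edges thus form a fraction at most $16\zeta D^2K^2/\tau^2$ of all edges.

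Since $\err_p\le K^2$ and $\zeta$ is small, some good edge $e$ has mean loss at most $\err_p(\bU\bV^T)+\eta/2$ on its own positions. Apply Lemma~\ref{lem:inv} to this edge, and put
\[
F(s)=\E\ip{\tilde f(G)}{\tilde g(H)},\qquad \E[GH^T]=\mathrm{Id}_{|\Gamma|}\otimes T_s .
\]
This is a $\rho$-profile of size $K$. By \eqref{eq:mixing} and Lemma~\ref{lem:inv}, the mean of $\bU\bV^T$ over the positions belonging to $(e,\iota)$ is within $2\eta'$ of $F(s_\iota)$. The function $|c_\iota-\cdot|^p$ is convex and $2K$-Lipschitz on $[0,K]$. Jensen's inequality now gives the stated bound, as $4K\eta'=\eta/2$. Finally, if $\bU\bV^T\le1$, then $\ip uv\le1$ on $\cU\times\cV$, and so $F\le1$ on all of $I$.
\end{proof}

\subsection{Unbounded nonnegative factors}

Proposition~\ref{prop:reduction} concerns factors with entries in $[0,1]$. We remove this restriction by hashing the orders of magnitude of the entries.

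\begin{lemma}\label{lem:hash}
There is an absolute integer $C_1$ with the following property. Let $0<\eta\le1$, and let $\bX$ have nonnegative factors with $K$ columns. Then there are factors with entries in $[0,1]$, with at most $(2K/\eta)^{C_1}$ columns, whose error is at most $\err(\bX)+\eta$.
\end{lemma}

\begin{proof}
Put $L=\lceil\log_2(2K/\eta)\rceil$ and $M=\lceil128K^3(L+3)/\eta\rceil$. For each rank-one term $\mathbf u\mathbf v^T$ of $\bX$, write the nonzero entries as $u_i=2^{a_i}\tilde u_i$ and $v_j=2^{b_j}\tilde v_j$, with integer exponents and $\tilde u_i,\tilde v_j\in(1/2,1]$. Zero entries remain zero throughout. Keep the product $u_iv_j$ only when $-L\le a_i+b_j\le2$. The kept products sum to a matrix $\bX'$ with $0\le\bX'\le\bX$.

If a product at $(i,j)$ was dropped for being too large, then $X_{ij}>2$, and so $(A_{ij}-X'_{ij})^2\le(A_{ij}-X_{ij})^2$. Otherwise $X_{ij}-X'_{ij}\le K2^{-L-1}$. The function $x\mapsto(A_{ij}-x)^2$ has slope at least $-2$ on $[0,\infty)$. Hence $\err(\bX')\le\err(\bX)+\eta/2$.

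Let $\phi$ be a uniformly random function from the integers to $[M]$. Replace the kept part of each rank-one term by
\[
\sum_{c=-L}^2\ \sum_{r=1}^M 2^c\,\big(\tilde u_i\mathbf 1[\phi(a_i)=r]\big)\big(\tilde v_j\mathbf 1[\phi(c-b_j)=r]\big).
\]
The resulting matrix $\bX''$ has entries in $[0,8K]$. A given entry differs from that of $\bX'$ with probability at most $K(L+3)/M$. So some $\phi$ gives
\[
\err(\bX'')\le\err(\bX')+64K^3(L+3)/M\le\err(\bX')+\eta/2 .
\]
Each summand is the sum of four rank-one terms with factors in $[0,1]$. In total there are $4K(L+3)M$ terms.
\end{proof}

\subsection{Optimality of hyperplane tiling}

Given $1\le h\le k$, we choose the parameters of Lemma~\ref{lem:gadget} as follows. If $k\ge512$, take
\[
d=\min(h,\lfloor k/512\rfloor),\qquad q=2\lfloor k/(2d)\rfloor .
\]
Then $q\ge512$, $k/2\le qd\le k$ and $h/1024\le d\le h$. The factors in the YES case of Proposition~\ref{prop:reduction} are therefore feasible for \eqref{eq:problem}. If $k<512$, take $d=1$ and $q=512$, and use the single tile in the YES case. In both cases,
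\begin{equation}\label{eq:rho}
\rho^2=\frac{32}{qd^2}\le\frac{2^{16}}{hk}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are absolute constants $c,\eps_0,k_0>0$, and a constant $\delta_0(\alpha)>0$ for each $\alpha\ge1$, such that the following holds. Fix $1\le h\le k$, $K\ge1$, $\alpha\ge1$ and $\delta>0$. Suppose that a randomised polynomial-time algorithm returns, for every $(\bA,\Omega)$, nonnegative factors with $K$ columns such that
\[
\err(\bU\bV^T)\le\alpha\OPT_{k,h}+\delta
\]
with probability at least $2/3$.
\begin{enumerate}
\item[(i)] If $\alpha=1+\eps$ with $0<\eps\le\eps_0$, and $\delta\le\eps^{33}$, then
\[
\log K\ge c\,hk\,\eps^{-2}\log(1/\delta).
\]
\item[(ii)] If $k\ge k_0$ and $\delta\le\delta_0(\alpha)$, then
\[
\log K\ge c\,hk\log(1/\delta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Increasing $\alpha$ or $\delta$ weakens the hypothesis on the algorithm. We may therefore assume that they are rational, and that $\delta\le\eps^{32}$ in (i). Below we choose rationals $0<a<b\le1$ and $0<\kappa\le1/10$. Put $\lambda=\delta/\kappa$, which will be at most $1/4$, and use the design
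\[
(1-\lambda-\kappa\lambda,\ 0,\ 0),\qquad(\lambda,\ 1,\ a),\qquad(\kappa\lambda,\ 0,\ b).
\]
A fraction $\lambda$ of the observed entries are ones, so the zero matrix has error $\lambda$. Apply Proposition~\ref{prop:reduction} with $\eta=\delta=\kappa\lambda$ and with $K'=\lfloor(2K/\delta)^{C_1}\rfloor$ columns.

Suppose that a NO instance has nonnegative factors with $K$ columns and error at most $\lambda(1-5\kappa)$. By Lemma~\ref{lem:hash} and Proposition~\ref{prop:reduction}, there is a $\rho$-profile of size $K'$ with
\[
\tfrac12F(0)^2+\lambda(1-F(a))^2+\kappa\lambda F(b)^2\le\lambda(1-3\kappa).
\]
It follows that
\[
F(0)\le\sqrt{2\lambda},\qquad F(a)\ge\kappa,\qquad F(b)\le\kappa^{-1/2}.
\]
Apply \eqref{eq:three} at the points $0<a<b$. Here $\theta=1-a/b$ and $a(b-a)=\theta ab$, so
\[
\log\kappa\le\frac\theta2\log(2\lambda)+\frac12\log\frac1\kappa+32\rho^2\theta ab\log\frac{K'}\kappa .
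\]
Since $64\rho^2ab\le4$, this implies
\begin{equation}\label{eq:key}
\log\frac\kappa{2\delta}\le\frac7\theta\log\frac1\kappa+64\rho^2ab\log K' .
\end{equation}
We check below that on YES instances the algorithm reaches error $\lambda(1-5\kappa)$ with probability at least $2/3$. If \eqref{eq:key} failed, the error of its output would distinguish YES from NO instances, giving $\mathrm{NP}\subseteq\mathrm{BPP}$. So \eqref{eq:key} must hold.

Case (i): Take $\kappa=\eps$, $a=2^{13}\eps$ and $b=2a$, with $\eps_0\le2^{-14}$. Then $a-\kappa b\ge a/2$. For every $k$, a YES instance has
\[
\OPT_{k,h}\le\lambda\Big(1-\frac{a-\kappa b}{512}\Big)+\eta\le\lambda(1-7\eps).
\]
The algorithm reaches error $(1+\eps)\lambda(1-7\eps)+\eps\lambda\le\lambda(1-5\eps)$, as required. With $\theta=1/2$ and $\delta\le\eps^{32}$, inequality \eqref{eq:key} gives
\[
\tfrac12\log(1/\delta)\le2^{33}\rho^2\eps^2\log K' .
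\]
By \eqref{eq:rho}, we obtain $\log(2K/\delta)\ge c_1hk\,\eps^{-2}\log(1/\delta)$ for an absolute $c_1>0$. If $\eps_0$ is small enough, then $\log(2/\delta)$ is at most half of the right-hand side. This proves (i).

Case (ii): Take $\kappa=1/(10\alpha)$, $a=1-\kappa$ and $b=1$, with $k_0\ge512$. A YES instance has $\OPT_{k,h}\le3\kappa\lambda$. The algorithm reaches error $3\alpha\kappa\lambda+\kappa\lambda\le2\lambda/5\le\lambda(1-5\kappa)$, as required. Now $\theta=\kappa$ depends only on $\alpha$. For $\delta\le\delta_0(\alpha)$, inequality \eqref{eq:key} therefore gives
\[
\tfrac12\log(1/\delta)\le64\rho^2\log K' .
\]
Hence $\log(2K/\delta)\ge c_2hk\log(1/\delta)$ for an absolute $c_2>0$. Taking $k_0$ large enough proves (ii).
\end{proof}

Theorem~\ref{thm:upper} matches (i), and matches (ii) for every $\alpha\ge1+\eps_0$. For deterministic algorithms, the same proof needs only $\mathrm P\ne\mathrm{NP}$.

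Part (i) includes $k=1$. There, one tile gives a $2$-approximation \cite{BT20}, while a $(1+\eps)$-approximation with additive error $\delta$ needs $(1/\delta)^{\Theta(1/\eps^2)}$ tiles. This example also shows that some condition on $k$ is necessary in (ii).

\subsection{Noise-free data}

We now suppose that $k$ tiles fit the observed entries exactly. Call a factorisation \emph{bounded} if its factors are nonnegative and every entry of $\bU\bV^T$, observed or not, is at most $1$. Disjoint tiles form a bounded factorisation, and so does every output of TBMC.

\begin{theorem}\label{thm:exact}
There are absolute constants $c,C,k_0>0$ such that the following holds for $k\ge k_0$, $1\le h\le k$ and $K\ge1$. For each of the two properties below, it is NP-hard to distinguish instances with $\OPT_{k,h}=0$ from instances with that property.
\begin{enumerate}
\item[(i)] Every bounded factorisation with $K$ columns satisfies
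\[
\err_1(\bU\bV^T)\ge\max\bigg\{\frac12-C\sqrt{\frac{\log(eK)}{hk}},\ \ \frac19(2K)^{-C/(hk)}\bigg\}.
\]
\item[(ii)] Every nonnegative factorisation with $K$ columns has error greater than $\delta$. Here $\delta$ is any fixed number with $0<\delta\le1/576$ and $\log K\le c\sqrt{hk}\log(1/\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the design $(\frac12,0,0)$, $(\frac12,1,1)$ and Theorem~\ref{thm:games}(b). YES instances then have $\OPT_{k,h}=0$. Consider a NO instance.

Case (i): In a bounded factorisation, the largest entries of corresponding columns of $\bU$ and $\bV$ have product at most $1$. We may therefore rescale the factors to have entries in $[0,1]$. Proposition~\ref{prop:reduction} gives a profile $F\le1$ of size $K$ with
\[
E:=\tfrac12\big(F(0)+1-F(1)\big)\le\err_1(\bU\bV^T)+\eta .
\]
If $F$ is zero, then $E=1/2$. Otherwise put $\varphi=\log(1/F(1))\ge0$. For $1\le L\le1/(4\rho)$, apply \eqref{eq:three} at the points $0<1<1+L$. Since $F(1+L)\le1$, we obtain
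\begin{equation}\label{eq:extrap}
\log\frac1{F(0)}\le\Big(1+\frac1L\Big)\varphi+64\rho^2L(\varphi+\log K).
\end{equation}
If $E\le1/4$, then $\varphi\le\log2$, and $L=1$ gives $F(0)\ge\frac14(2K)^{-64\rho^2}$. So in all cases
\[
E\ge\tfrac18(2K)^{-64\rho^2}.
\]
Next, $1-x\le\log(1/x)$ and $F(1)\varphi\le1$. Hence \eqref{eq:extrap} gives
\[
F(1)-F(0)\le F(1)\log\frac{F(1)}{F(0)}\le\frac1L+64\rho^2L\log(eK).
\]
Choose $L=1/(8\rho\sqrt{\log(eK)})$. If $L\ge1$, we conclude that
\[
E\ge\tfrac12-8\rho\sqrt{\log(eK)} .
\]
If $L<1$, this bound is trivial. Taking $\eta$ small and using \eqref{eq:rho} proves (i).

Case (ii): Take $\eta=\delta$, and $K'$ as in the proof of Theorem~\ref{thm:main}. Suppose that some nonnegative factorisation with $K$ columns has error at most $\delta$. By Lemma~\ref{lem:hash} and Proposition~\ref{prop:reduction}, there is a profile of size $K'$ with $F(0)^2+(1-F(1))^2\le6\delta$. Thus $F(0)\le\sqrt{6\delta}$ and $F(1)\ge1/2$. The first inequality in \eqref{eq:diff} gives
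\[
\log\frac{K'}{\sqrt{6\delta}}\le\psi(0)\le e^{2\rho}\psi(1)\le(1+4\rho)\log(2K').
\]
As $\delta\le1/576$, it follows that $\log(1/\delta)\le16\rho\log(2K')$. By \eqref{eq:rho}, this contradicts the bound on $\log K$ when $c$ is small and $k_0$ is large.
\end{proof}

For disjoint tiles $\err_1=\err$, so (i) matches Theorem~\ref{thm:upper} with $\eps=1$. Part (ii) matches Proposition~\ref{prop:other}(ii). If only Theorem~\ref{thm:games}(a) is used, both parts hold with $\OPT_{k,h}$ at most an arbitrarily small constant instead of zero.

The case $h=1$ of (i) also applies to $k$-means clustering with missing entries. Clipping real centres to $[0,1]$ does not increase their cost and gives a bounded factorisation. Moreover, $\err\ge\err_1^2$. So even when $k$ centres have cost zero, it is NP-hard to find $K$ centres with mean squared error below
\[
\frac14-C\sqrt{\frac{\log(eK)}k}.
\]
The single centre with all entries equal to $1/2$ already has error $1/4$.

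\section{Conclusion and future directions}

Recursive row partitioning gives a rank-$k$ guarantee for every sampling pattern. The number of tiles it uses is optimal among polynomial-time algorithms, up to a constant in the exponent. That number is exponential in $k^2$, although real factors of rank $O(k^2/\delta)$ are just as accurate. Guarantees with fewer tiles must therefore make assumptions about the data or the sampling pattern.

The lower bounds are worst-case statements, and we have not tried to optimise their constants. For noise-free data and overlapping binary tiles, our bounds leave a gap between $(1/\delta)^{\Omega(k)}$ and $(1/\delta)^{O(k^2)}$. They also do not cover outputs in which the tiles are combined by Boolean OR, since Lemma~\ref{lem:gauss} concerns sums. Both cases remain open.

\end{document}
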